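\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\textsf{Probe}}
\newcommand{\Ascent}{\textsf{LIM-Ascent}}
\newcommand{\Guess}{\textsf{LIM-Guess}}

\title{Lattice Influence Maximization with General Activation Functions\\ in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In lattice influence maximization (LIM), $K$ units of budget are divided among $d$ marketing strategies. The resulting mix $\vx$ seeds each node $v$ with probability $h_v(\vx)$, and influence then spreads by a triggering model on a graph with $n$ nodes and $m$ edges. Let $D=\min\{K,d\}$, and let $L$ count the pairs of a node and a strategy that can affect it. Chen, Wu and Yu obtain the ratio $1-1/e-\eps$ in $\tO(D(m+n+L)/\eps^2)$ time, provided that the strategies act independently, their response curves are concave, and the optimum is at least the spread of any single node. We remove the first two conditions and take the factor $D$ off $L$. For arbitrary monotone DR-submodular functions $h_v$, given as black boxes, we obtain the same ratio in $\tO((D(m+n)+L)/\eps^2)$ time. For each fixed $\eps$ we obtain the same time bound when the $h_v$ are only monotone and submodular, which allows arbitrary increasing response curves. We then prove that the term $D(m+n)$ is necessary when triggering sets are accessed by sampling, although the budget factor has recently been eliminated for classical influence maximization. Finally, for DR-submodular functions and partitioned budgets, we raise the ratio of Chen, Wu and Yu from $1/2-\eps$ to $1-1/e-\eps$ within our time bound.
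\end{abstract}

\keywords{influence maximization, integer lattice, reverse influence sampling, triggering model, lower bound}

\section{Introduction}

Influence maximization asks for a few seed nodes from which a random diffusion reaches as much of a social network as possible~\cite{KKT}. Reverse influence sampling (RIS) made the problem tractable on large graphs~\cite{Borgs,TIM,IMM}. By now the ratio $1-1/e-\eps$ can be reached in nearly linear time for every number of seeds~\cite{Sed,Zhang}.

A marketer, however, usually controls spending and not seeds. Kempe et al.~\cite{KKT} model this by a vector $\vx$ of investments in $d$ strategies, under which node $v$ becomes a seed with probability $h_v(\vx)$. Chen, Wu and Yu~\cite{CWY} call the discrete version \emph{lattice influence maximization} (LIM). Write $K$ for the number of budget steps, $S_v$ for the set of strategies that can affect $v$, $L=\sum_v|S_v|$ and $D=\min\{K,d\}$. Their fastest algorithm, \textsf{IMM-VSN}, has ratio $1-1/e-\eps$ and expected running time
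\[
O\big((M+\ell\log n)(m+L\log K)/\eps^2\big),\qquad M=\min\{K\ln d,\ d\ln K\},
\]
with failure probability $n^{-\ell}$. Up to logarithms, $M$ equals $D$.

This theorem has three limitations. First, it needs \emph{independent strategy activation}, $h_v(\vx)=1-\prod_{j\in S_v}(1-q_{v,j}(x_j))$. For other functions with diminishing returns the authors fall back on \textsf{IMM-PRR}, which is slower by a polynomial factor. Second, every curve $q_{v,j}$ must be concave, so S-shaped responses and minimum effective investments are excluded. Third, the size $L$ of the marketing data is multiplied by $D$.

In this paper we remove all three limitations; see Table~\ref{tab}. For example, take a sparse graph in which every user sees all of $d=\sqrt n$ strategies, and let $K=d$. For fixed $\eps$, the bounds of~\cite{CWY} are $\tO(n^2)$ for independent activation and $\tO(n^{2.5})$ for general activation with diminishing returns. Ours is $\tO(n^{1.5})$, which is nearly linear in the input, and it holds even without diminishing returns.

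\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Activation functions & Budget & Chen, Wu and Yu~\cite{CWY} & This paper\\ \hline\hline
independent, concave & single & $D(m+n+L)/\eps^2$ & $(D(m+n)+L)/\eps^2$\\ \hline
any DR-submodular & single & $D(m+Kdn)/\eps^2$ & $(D(m+n)+L)/\eps^2$\\ \hline
any DR-submodular & partitioned & ratio $1/2-\eps$ only & $(D(m+n)+L)/\eps^2$\\ \hline
any submodular & single & not covered & $(1/\eps)^{O(\eps^{-5})}(D(m+n)+L)$\\ \hline
\end{tabular}
\caption{Expected time for the ratio $1-1/e-\eps$, up to logarithmic factors. As in~\cite{CWY}, the optimum is assumed here to be at least the spread of any single node.}
\label{tab}
\end{table}

The product $DL$ arises because each reverse reachable set is matched against all strategies of all its nodes. We instead estimate the marginal gain of each strategy at several resolutions, and stop counting at a resolution after $O(\log(1/\eps))$ hits. This takes $\tO(L)$ time beyond the sampling, but the estimates are noisy and truncated. The key observation is that every coordinate of an optimal solution has a \emph{fixed} resolution at which truncation does no harm, whatever the current solution is, and these resolutions add up to $O(\OPT)$. An online learner that adapts to the scale of each option can then compete with the optimum in $\tO(\eps^{-2})$ rounds.

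We also show that the factor $D$ cannot be taken off the graph term. The budget-independent algorithms for the classical problem rely on every node being available as a seed. In LIM this need not be so, and we prove that $\Omega(Dn)$ samples of triggering sets are then needed.

In summary, our contributions are:
(a) an algorithm for arbitrary DR-submodular activation in which the budget no longer multiplies $L$ (Theorem~\ref{thm:dr});
(b) the same guarantee, for fixed $\eps$, with neither independence nor diminishing returns (Theorem~\ref{thm:sub});
(c) a lower bound that matches the remaining term (Theorem~\ref{thm:lb}); and
(d) the ratio $1-1/e-\eps$ for partitioned budgets at no extra cost (Theorem~\ref{thm:pb}).
Our results are theoretical. The logarithmic factors are larger than those of \textsf{IMM-VSN}, and we report no experiments.

\subsection{Related Work}

RIS is due to Borgs et al.~\cite{Borgs} and was refined in~\cite{TIM,IMM,Guo}. Seddighin~\cite{Sed} and Zhang~\cite{Zhang} remove the budget factor for classical influence maximization. Zhang's bound is $O((m+n)\eps^{-3}\log n)$, and it extends to triggering models. Seddighin also proves a lower bound for algorithms that see only complete reverse reachable sets. Ours allows adaptive sampling at individual nodes.

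For general marketing strategies, the closest work is~\cite{CWY}. Chen, Zhang and Zhao~\cite{CZZ} study a continuous version with a budget-saving term. They obtain $1/2-\eps$ for general smooth DR-submodular activation and $1-1/e-\eps$ for independent activation.

Submodular maximization on the integer lattice is studied in~\cite{Soma,SY}. The ratio $1-1/e$ under a matroid constraint is due to Calinescu et al.~\cite{CCPV}; see~\cite{ENm} for a fast algorithm for partition matroids and~\cite{Huang} for a combination with RIS. So the ratios in Table~\ref{tab} were known to be attainable in time polynomial in the input and $K$, and our contribution is the running time. Running a value-oracle algorithm on stored reverse reachable sets still incurs the product $DL$.

We borrow several tools. Stochastic gradients were applied to coverage problems by Karimi et al.~\cite{Karimi}. The weighting that yields $1-1/e$ comes from the non-oblivious search of Filmus and Ward~\cite{FW}, in the continuous form of~\cite{Boost}. Our learner is a variant of the multi-scale weights of Bubeck et al.~\cite{Bubeck}. Saturating counters appear in~\cite{SKIM} and geometric skipping in~\cite{Guo}. Section~\ref{sec:sub} follows the plan of Ene and Nguyen~\cite{ENk} for knapsack constraints, which guesses the marginal values of a few large items, and it inherits their exponential dependence on $1/\eps$.

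\section{Model and Problem Definition}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. In the \emph{triggering model}, every node $v$ independently draws a subset $T_v$ of its in-neighbors from a distribution $\mathcal D_v$. A node becomes active if it is a seed or if some member of $T_v$ is active. Let $\sigma(S)$ be the expected number of active nodes for the seed set $S$, and let $\sigma^*=\max_v\sigma(\{v\})$. As in~\cite{CWY}, a sample from $\mathcal D_v$ takes time proportional to one plus the in-degree of $v$. We use no other access to $\mathcal D_v$.

We measure investments in steps, so a mix is a vector $\vx\in\N^d$, and the budget $k$ and granularity $\delta$ of~\cite{CWY} become $K=\lfloor k/\delta\rfloor\ge1$. Write $|\vx|=\sum_jx_j$. Under $\vx$, each node $v$ is independently a seed with probability $h_v(\vx)$, where $h_v:\N^d\to[0,1]$ depends only on the coordinates in a given list $S_v$. We may assume that every strategy is on some list, so $d\le L$. Let $g(\vx)$ be the expected value of $\sigma$ on this random seed set.

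\begin{definition}[LIM]
Find $\vx\in\N^d$ with $|\vx|\le K$ that maximizes $g(\vx)$. We denote an optimal mix by $\vx^*$ and its value by $\OPT$.
\end{definition}

All $h_v$ are monotone. A function $h$ is \emph{submodular} if $h(\vx)+h(\vy)\ge h(\vx\vee\vy)+h(\vx\wedge\vy)$ for all $\vx,\vy$. It is \emph{DR-submodular} if $h(\vx+\ve_j)-h(\vx)$ is nonincreasing in $\vx$ for every $j$. The second property is strictly stronger. Independent activation is submodular for all nondecreasing curves, and DR-submodular for concave ones.

We assume $\OPT\ge1$ and put
\[
\kappa=\max\{1,\sigma^*/\OPT\},\qquad \alpha=1-1/e .
\]
The time bounds of~\cite{CWY} assume $\OPT\ge\sigma^*$, which gives $\OPT\ge1$ and $\kappa=1$. Our algorithms need not know $\kappa$.

An \emph{oracle call} evaluates one $h_v$ at a stored base vector, possibly with one coordinate changed. The vector may exceed the budget. We charge unit time per call and also count the calls separately. Under independent activation this charge is justified: prefix and suffix products, computed in $O(n+L)$ time per base vector, reduce each call to one evaluation of a curve. Real arithmetic, including $\exp$ and $\ln$, takes unit time. Geometric, binomial and Poisson variables take constant expected time~\cite{Devroye}. The notation $\tO$ hides polynomials in $\ell$ and in $\log(ndK/\eps)$.

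A \emph{reverse reachable (RR) set} $R$ consists of the nodes that reach a uniformly random root along edges $(u,v)$ with $u\in T_v$. Since $\Pr[u\in R]=\sigma(\{u\})/n$, one RR set takes expected time $O((m+n)\sigma^*/n)$. We use two facts from~\cite[Lemmas 1 and 2]{CWY}. First,
\begin{equation}\label{eq:rr}
g(\vx)=n\,\E_R\Big[1-\prod_{v\in R}(1-h_v(\vx))\Big].
\end{equation}
Second, if all $h_v$ are monotone and DR-submodular, then so is $g$.

\section{Faster Algorithms for General LIM}

Both of our algorithms try the values $U=n,n/2,n/4,\dots$ as upper bounds on $\OPT$. For each value they run a \emph{stage}. A stage receives $U\in[1,n]$, a small accuracy $\eps$ and a failure parameter $p$, and returns a feasible $\vx$ and a number $\hat g$. If $U\ge\OPT$, then with probability at least $1-3p$ it must satisfy
\begin{equation}\label{eq:stage}
g(\vx)\ge\alpha\,\OPT-C\eps U\qquad\text{and}\qquad|\hat g-g(\vx)|\le\eps U
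\end{equation}
for an absolute constant $C$. The routine search over $U$ is in Appendix~\ref{app:dr}.

\subsection{Truncated Marginal Gains and Their Properties}

A \emph{test} is a triple $a=(j_a,s_a,\tau_a)$, consisting of a strategy, an integer increment $s_a\ge0$ and a resolution $\tau_a\in(0,n]$. At a base vector $\vx$, its gain is $\Delta_a=g(\vx+s_a\ve_{j_a})-g(\vx)$. Algorithm~\ref{alg:probe} estimates the gains of many tests at once. Throughout, $b=\lceil\log_2(3/\eps)\rceil$.

\begin{algorithm}[t]
\caption{$\Probe(\vx,\cA,\eps)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE for each $a\in\cA$, set $N_a=\lceil n/\tau_a\rceil$ and $H_a=0$
\STATE for each $a$ and each $v$ with $j_a\in S_v$, set $\xi_{a,v}=\frac{h_v(\vx+s_a\ve_{j_a})-h_v(\vx)}{1-h_v(\vx)}$, or $0$ if $h_v(\vx)=1$
\FOR{$i=1,\dots,\max_aN_a$}
\STATE grow a fresh RR set $R$; before sampling $T_v$, seed $v$ with probability $h_v(\vx)$; abandon $R$ at the first seed
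\IF{$R$ was not abandoned}
\STATE\label{line:coins} for each $a$ with $i\le N_a$ and $H_a<b$: flip a coin of bias $\xi_{a,v}$ for each $v\in R$ with $j_a\in S_v$, and add $1$ to $H_a$ if some coin succeeds
\ENDIF
\ENDFOR
\STATE \textbf{return} $\hat\Delta_a=nH_a/N_a$ for all $a\in\cA$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:probe}
For every test, $0\le\hat\Delta_a\le b\tau_a$ and
\[
(1-\eps)\min\{\Delta_a,\tau_a\}\le\E[\hat\Delta_a]\le\Delta_a .
\]
If each strategy has at most $\nu$ tests, then \Probe{} makes at most $n+\nu L$ oracle calls and can be implemented in expected time $\tO((m+n)\sigma^*/\min_a\tau_a+n+\nu L)$.
\end{lemma}

\begin{proof}
Given $R$, the probability that $R$ survives and some coin of $a$ succeeds is
\[
\prod_{v\in R}(1-h_v(\vx))-\prod_{v\in R}(1-h_v(\vx+s_a\ve_{j_a})).
\]
By~\eqref{eq:rr}, $H_a$ is therefore distributed as $\min\{H,b\}$ with $H\sim\mathrm{Bin}(N_a,\Delta_a/n)$. This gives both upper bounds.

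The mean of $\min\{H,b\}$ increases with the success probability, so for the lower bound we may assume $\Delta_a\le\tau_a$. Then $\mu=\E H\le2$. Using $4^b\le3(b+1)!$, we get
\[
\E(H-b)_+\le\E\binom{H}{b+1}\le\frac{\mu^{b+1}}{(b+1)!}\le3\cdot2^{-b}\mu\le\eps\mu .
\]

At most $2n/\min_a\tau_a$ RR sets are generated, which accounts for the first term of the time bound. In line~\ref{line:coins} we skip the failed coins. Each node $v$ counts the surviving sets that have contained it. It also keeps a heap with one entry for each test with $\xi_{a,v}>0$, keyed by the count at which that coin next succeeds. The gaps between successes are geometric. When an entry is reached, we discard it if its test was already closed before the current set, that is, if $i>N_a$ or $H_a=b$. Otherwise we record the success and draw a new key. Every success recorded for one entry belongs to a different set that increments $H_a$. So each of the at most $\nu L$ entries is reached at most $b+1$ times. \qed
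\end{proof}

The next lemma explains why truncation is affordable. The levels $\mu_l$ in it do not depend on the base vector.

\begin{lemma}\label{lem:chain}
Let $f$ be DR-submodular, let $\vz_1,\dots,\vz_q$ be lattice vectors, and put $\vz_{\le l}=\vz_1+\dots+\vz_l$ and $\mu_l=f(\vz_{\le l})-f(\vz_{\le l-1})$. For every $\vx$,
\[
\sum_l\min\{f(\vx+\vz_l)-f(\vx),\ \mu_l\}\ \ge\ f(\vx+\vz_{\le q})-f(\vx).
\]
\end{lemma}

\begin{proof}
The right side is the sum of the terms $f(\vx+\vz_{\le l})-f(\vx+\vz_{\le l-1})$. By diminishing returns, each is at most both entries of the corresponding minimum. \qed
\end{proof}

For a bounded, monotone, DR-submodular $f$, its \emph{Poisson extension} is $F(\vy)=\E f(X)$, where $X\sim\Poi(\vy)$ has independent Poisson coordinates. We have $\partial_jF(\vy)=\E[f(X+\ve_j)-f(X)]$, which is nonincreasing in $\vy$. A \emph{draw} from a vector $\mathbf q\ge0$ with $|\mathbf q|\le1$ is $\ve_j$ with probability $q_j$, and $\mathbf 0$ with the remaining probability.

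\begin{lemma}\label{lem:round}
Let $\vy=\vy^0+\sum_ik_i\mathbf q^i$ with $\vy^0\ge0$ and positive integers $k_i$. Let $\bar X$ be the sum of a sample from $\Poi(\vy^0)$ and of $k_i$ draws from each $\mathbf q^i$, all independent. Then $\E f(\bar X)\ge F(\vy)$.
\end{lemma}

\begin{proof}
Making $\Poi(k_i)$ draws from each $\mathbf q^i$ instead would give a sample from $\Poi(\vy)$. With everything else fixed, the expected value of $f$ is a concave function of the number of draws from $\mathbf q^i$, by diminishing returns. Apply Jensen's inequality to one $i$ at a time. \qed
\end{proof}

\subsection{Algorithm \Ascent{} for DR-submodular Activation}

\noindent{\bf Learning at Several Scales.\ \ }
Let $\cA$ be a finite set of options with scales $c_a>0$. In round $t=1,\dots,T$ a learner picks $w_t\ge0$ with $|w_t|\le K'$, and then sees gains $r_{t,a}\in[0,c_a]$. Put $\bar r_t=r_1+\dots+r_t$. Given $\eta\in(0,1]$, $0<\pi\le K'/|\cA|$ and $\zeta>0$, our learner plays
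\begin{equation}\label{eq:rule}
w_{t,a}=\pi\exp\big((\eta\,\bar r_{t-1,a}-\Lambda_t)/c_a\big),
\end{equation}
where $\Lambda_t$ is the least nonnegative multiple of $\zeta$ for which $|w_t|\le K'$. Since $\Lambda_t\le T\max_ac_a+\zeta$, it can be found by binary search.

\begin{lemma}\label{lem:regret}
For every sequence of gains and every $u\ge0$ with $|u|\le K'$,
\[
\sum_t\ip{u}{r_t}\le(1+\eta)\sum_t\ip{w_t}{r_t}+\frac{\pi|c|+K'T\zeta+\ip uc\ln(K'/\pi)}{\eta}.
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi_t(\Lambda)=K'\Lambda+\sum_ac_a\pi\, e^{(\eta\bar r_{t,a}-\Lambda)/c_a},\qquad \Phi_t^*=\min_{\Lambda\ge0}\Phi_t(\Lambda).
\]
The function $\Phi_{t-1}$ is convex with derivative at most $K'$, and $\Lambda_t$ is its minimizer rounded up to a multiple of $\zeta$. So $\Phi_{t-1}(\Lambda_t)\le\Phi^*_{t-1}+K'\zeta$. Also,
\[
\Phi_t(\Lambda_t)-\Phi_{t-1}(\Lambda_t)=\sum_ac_aw_{t,a}\big(e^{\eta r_{t,a}/c_a}-1\big)\le(e^\eta-1)\ip{w_t}{r_t}\le\eta(1+\eta)\ip{w_t}{r_t}.
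\]
As $\Phi_0^*\le\pi|c|$, we obtain $\Phi_T^*\le\pi|c|+K'T\zeta+\eta(1+\eta)\sum_t\ip{w_t}{r_t}$.

In the other direction, $\pi e^z\ge u_az-u_a\ln(u_a/\pi)$ for all real $z$. Take $z=(\eta\bar r_{T,a}-\Lambda)/c_a$, multiply by $c_a$ and sum over $a$. Since $|u|\le K'$, this gives $\Phi_T^*\ge\eta\ip{u}{\bar r_T}-\ip uc\ln(K'/\pi)$. \qed
\end{proof}

We always have $c_a\le bU$ and $1/2\le K'\le K$, and we take $\pi=1/(b|\cA|)$ and $\zeta=U/(KT)$. With $\Gamma=\ln(bK|\cA|)\ge1$, the last term of Lemma~\ref{lem:regret} is then at most
\begin{equation}\label{eq:regret}
(2U+\Gamma\ip uc)/\eta .
\end{equation}

\medskip\noindent{\bf The Stage.\ \ }
The options are the tests $(j,s,\tau)$ in which $j\in[d]$, $s\le K$ is a power of two, and $\tau$ belongs to
\[
\mathcal T=\{U2^{-i}:0\le i\le\lceil\log_2D\rceil\}.
\]
A unit of weight on $(j,s,\tau)$ is a unit of investment in strategy $j$. The increment $s$ is used only for measurement. It is what lets us stop at resolution about $U/D$ when $K$ is much larger than $d$. Algorithm~\ref{alg:ascent} gives the details, and $F$ now denotes the Poisson extension of $g$.

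\begin{algorithm}[t]
\caption{One stage of \Ascent}\label{alg:ascent}
\begin{algorithmic}[1]
\STATE $c_a=b\tau_a/s_a$; \ $K'=K$; \ $\eta=\eps/b$; \ $B=6bU$; \ $T=\lceil b^2\eps^{-2}(\Gamma+\ln(1/p))\rceil$
\FOR{$t=1,\dots,T$}
\STATE compute $w_t$ by~\eqref{eq:rule}, and set $y_{t,j}=\sum_{a:\,j_a=j}w_{t,a}$
\STATE sample $z\in[0,1]$ with density $e^{z-1}/\alpha$, and then $X\sim\Poi(z\vy_t)$
\STATE run $\Probe(X,\cA,\eps)$, and set $r'_{t,a}=\hat\Delta_a/s_a$
\STATE\label{line:skip} $r_t=r'_t$ if $\ip{w_t}{r'_t}\le B$, and $r_t=0$ otherwise
\ENDFOR
\STATE a \emph{candidate} is the sum of $K$ draws from $\vy_t/K$, for a uniformly random $t$
\STATE \textbf{return} the candidate and the estimate selected by Lemma~\ref{lem:select}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:avg}
If $U\ge\OPT$, then $\frac1T\sum_tF(\vy_t)\ge\alpha\,\OPT-16\eps U$ with probability at least $1-p$.
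\end{lemma}

\begin{proof}
We first construct a fixed comparator $u$. Apply Lemma~\ref{lem:chain} to the vectors $x_j^*\ve_j$ with $x_j^*>0$. There are at most $D$ of them, and their levels satisfy $\sum_j\mu_j\le U$. For each such $j$, let $s(j)$ be the largest power of two not exceeding $x_j^*$, and let $\tau(j)$ be the least member of $\mathcal T$ that is at least $\mu_j$. Put weight $x_j^*$ on the test $a(j)=(j,s(j),\tau(j))$. Then $|u|\le K$. Since $\tau(j)\le2\mu_j+U/D$,
\[
\ip uc\le2b\sum_j\tau(j)\le6bU=B.
\]

Fix round $t$ and condition on the past. By concavity along coordinate $j$,
\[
\frac{x_j^*}{s(j)}\min\{\Delta_{a(j)},\tau(j)\}\ge\min\{g(X+x_j^*\ve_j)-g(X),\ \mu_j\}.
\]
Lemmas~\ref{lem:probe} and~\ref{lem:chain}, together with $g(X+\vx^*)-g(X)\le U$, give
\[
\E[\ip{u}{r'_t}\mid z,X]\ge(1-\eps)\big(g(X+\vx^*)-g(X)\big)\ge\OPT-g(X)-\eps U.
\]
Let $\varphi(z)=F(z\vy_t)$. Since $\Delta_a/s_a\le g(X+\ve_{j_a})-g(X)$, we also have
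\[
\E[\ip{w_t}{r'_t}\mid z]\le\ip{\vy_t}{\nabla F(z\vy_t)}=\varphi'(z).
\]
Now $\int_0^1e^{z-1}(\varphi+\varphi')\,dz=\varphi(1)-\varphi(0)/e\le F(\vy_t)$. Hence
\begin{equation}\label{eq:drift}
\E\ip{u-w_t}{r'_t}\ge\OPT-\eps U-F(\vy_t)/\alpha .
\end{equation}

Let $Y_t=\ip{u-w_t}{r_t}$. Line~\ref{line:skip} erases the gains only when $\ip{w_t}{r'_t}>B\ge\ip{u}{r'_t}$. Therefore $Y_t\ge\ip{u-w_t}{r'_t}$ and $|Y_t|\le B$. Lemma~\ref{lem:regret} and~\eqref{eq:regret} give
\[
\frac1T\sum_tY_t\le\eta B+\frac{2U+\Gamma B}{\eta T}\le14\eps U.
\]
By the Azuma--Hoeffding inequality, the average of the conditional means of the $Y_t$ exceeds their actual average by more than $9\eps U$ with probability at most $\exp(-81\eps^2U^2T/(2B^2))\le p$. Outside this event, \eqref{eq:drift} yields $\frac1T\sum_tF(\vy_t)\ge\alpha(\OPT-24\eps U)$. Finally, $24\alpha<16$. \qed
\end{proof}

\begin{theorem}\label{thm:dr}
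Suppose that every $h_v$ is monotone and DR-submodular. For $\eps\in(0,1)$ and $\ell\ge1$, \Ascent{} returns a $(1-1/e-\eps)$-approximate solution of LIM with probability at least $1-n^{-\ell}$. It makes $\tO((n+L)/\eps^2)$ oracle calls, and its expected running time is
\[
\tO\big((\kappa D(m+n)+L)/\eps^2\big).
\]
\end{theorem}

Lemma~\ref{lem:avg} is the main part of the proof, and Appendix~\ref{app:dr} gives the rest. The theorem covers every DR-submodular model in less time than \textsf{IMM-VSN} needs for independent activation, whenever $L$ dominates $m+n$ and $D$ is large. When $L=O(m+n)$ the two bounds agree up to logarithms, and Section~\ref{sec:lb} shows that this is unavoidable.

The factor $D$ does disappear if every node can be bought at a bounded price. This is the case in the personalized marketing experiments of~\cite{CWY}, where ten steps seed a node with certainty. Appendix~\ref{app:cor} derives the following from Theorem~\ref{thm:dr} and the reserved seeds of Zhang~\cite{Zhang}.

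\begin{corollary}\label{cor}
Suppose in addition that for some integer $\rho\le K$ we are given, for every $v$, a strategy $j(v)$ with $h_v(\rho\ve_{j(v)})=1$. Then the same guarantee is obtained in expected time $\tO(\rho(m+n)/\eps^3+L/\eps^2)$.
\end{corollary}

\subsection{Algorithm \Guess{} without Diminishing Returns}\label{sec:sub}

We now assume only that the $h_v$ are monotone and submodular. A single step may be worthless although a larger investment pays, so the problem contains submodular maximization under a knapsack constraint.

An \emph{item} is a pair $(j,s)$ with $0\le s\le K$, and its cost is $s$. For a vector $Y$ of item multiplicities, let $\vx(Y)$ be the coordinatewise maximum of $\mathbf 0$ and the vectors $s\ve_j$ of the items present. Then $|\vx(Y)|$ is at most the total cost of $Y$. Put $f(Y)=g(\vx(Y))$.

\begin{lemma}\label{lem:lift}
The function $f$ is monotone and DR-submodular.
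\end{lemma}

\begin{proof}
Let $\vx\le\vx'$ and $\vz=s\ve_j$. Submodularity and monotonicity give
\[
h_v(\vx\vee\vz)+h_v(\vx')\ge h_v(\vx'\vee\vz)+h_v((\vx\vee\vz)\wedge\vx')\ge h_v(\vx'\vee\vz)+h_v(\vx).
\]
So each $Y\mapsto h_v(\vx(Y))$ is monotone and DR-submodular, and $f$ is the influence spread for these activation functions. \qed
\end{proof}

In this subsection $F$ is the Poisson extension of $f$. For a set $A$ of items, write $F(A\mid\vy)=\E[f(Y+\mathbf 1_A)-f(Y)]$ with $Y\sim\Poi(\vy)$. This is subadditive in $A$ and nonincreasing in $\vy$. For a single item it is at most $\OPT$. \Probe{} measures the gain of $(j,s)$ at $Y$ by using the base vector $\vx(Y)$ and the increment $(s-x_j(Y))_+$. Only sparse item vectors will be stored.

Let $Q=1/\eps$ be an integer, and let $\beta=\eps^5$. A \emph{trial} first guesses a number $P$ uniformly from $\{0\}\cup\{(1+\eps)^i\le K:i\ge0\}$. It then builds a vector $\vy$, initially zero, in $Q$ phases. Each phase runs one \emph{large step} for each of $Q^4$ slots, followed by one \emph{small step}.

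\medskip\noindent{\bf Large Step.\ \ }
Guess $\theta$ uniformly from $\{0,\beta U,2\beta U,\dots,U\}$. Say that $(j,s)$ \emph{passes} if its estimate of $F((j,s)\mid\vy)$ is at least $\theta-2\beta U$. For all $j$ in parallel, use binary search to find an $s$ that passes while $s-1$ fails. Here $-1$ fails by convention, and $K+1$ passes by convention but yields no item. Let $a$ be the cheapest item found, or an item of cost zero if there is none. Add $\eps$ to $y_a$.

Each estimate is the average of $\tO(\beta^{-2})$ runs of \Probe{} with accuracy $\beta$ and resolution $U$, on independent samples $Y\sim\Poi(\vy)$. Suppose $U\ge\OPT$. By Lemma~\ref{lem:probe} and Hoeffding's inequality, all estimates in a trial are within $2\beta U$ of the truth, except with probability $\eps/2$.

\medskip\noindent{\bf Small Step.\ \ }
The options are the triples $a=(j,s,\tau)$ with $\tau\in\mathcal T$ and $s\le2\eps^3P$ of the form $\lfloor(1+\eps)^i\rfloor$, $i\ge0$. If there are none, skip the step. Otherwise run rule~\eqref{eq:rule} with
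\[
c_a=b\tau/s,\qquad K'=(1-\eps)P,\qquad\eta=\eps,\qquad T=\lceil b\Gamma/\eps^2\rceil .
\]
In round $t$, let $\vz_t=\sum_a(w_{t,a}/s_a)\,\ve_{(j_a,s_a)}$, which has cost $|w_t|$. Sample $Y\sim\Poi(\vy+\eps\vz_t)$, measure all options at $Y$ with \Probe, and set $r_{t,a}=\hat\Delta_a/s_a$. At the end, add $\eps\vz_t$ to $\vy$ for a uniformly random $t$.

\medskip\noindent{\bf The Right Guesses.\ \ }
Order the items $(j,x_j^*)$ with $x_j^*>0$ greedily by marginal value. Let $O_1=\{o_1,\dots,o_{Q^4}\}$ be the first $Q^4$ of them, padded if necessary with items of cost zero. Let $P^*$ be the total cost of the others. Each of the others has marginal value at most $\eps^4\OPT$ over $O_1$.

Delete the $Q^3$ most expensive of the others, or all of them if there are fewer. Each survivor costs at most $\eps^3P^*$. Round its investment up to the next number $\lfloor(1+\eps)^i\rfloor$, which increases it by a factor of at most $1+\eps$, and call the resulting set $O_2$. Then
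\begin{equation}\label{eq:o12}
f(\mathbf 1_{O_1\cup O_2})\ge(1-\eps)\OPT .
\end{equation}
The right $P$ is the largest available value not exceeding $P^*$. The right $\theta$ in slot $i$ is $F(o_i\mid\vy)$ rounded down to a multiple of $\beta U$. In an \emph{ideal trial} all guesses are right, and any estimate that errs by more than $2\beta U$ is replaced by the true value.

\begin{lemma}\label{lem:ideal}
Let $U\ge\OPT$. In an ideal trial, every item chosen in slot $i$ costs at most as much as $o_i$, and the final vector satisfies $\E F(\vy)\ge\alpha\,\OPT-19\eps U$.
\end{lemma}

\begin{proof}
Consider one phase, and let $\vy'$ be the vector at its end.

In a large step for $o_i=(j,s^*)$, every $(j,s)$ with $s\ge s^*$ passes. So the search for $j$ returns some $s\le s^*$, which proves the claim on costs. The chosen item $a$ passes, so $F(a\mid\vy)\ge F(o_i\mid\vy)-5\beta U$. A second copy of an item adds nothing to $f$. Hence the step raises $F$ by
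\[
(1-e^{-\eps})F(a\mid\vy)\ge\eps\big[(1-\eps)F(o_i\mid\vy')-5\beta U\big].
\]
Together, the large steps of the phase gain at least $\eps[(1-\eps)F(O_1\mid\vy')-5\eps U]$.

For the small step we may assume $O_2\neq\emptyset$, so that $P\le P^*<(1+\eps)P$. The items of $O_2$ cost at most $2\eps^3P$ each and at most $(1+\eps)^2P$ in total. In particular they can be split into two feasible sets, so their levels $\mu_l$ in Lemma~\ref{lem:chain} sum to at most $2U$. Give each item $(j,s)\in O_2$ the least resolution $\tau\in\mathcal T$ that is at least its level, and let $u$ put weight $(1-3\eps)s$ on $(j,s,\tau)$. Then $|u|\le(1-\eps)P$ and $\ip uc\le5bU$.

Condition on the past of round $t$. Lemmas~\ref{lem:probe} and~\ref{lem:chain} give the first bound below. Lemma~\ref{lem:probe} and the fact that $\nabla F$ is nonincreasing give the second.
\begin{align*}
\E\ip{u}{r_t}&\ge(1-4\eps)\,F(O_2\mid\vy+\eps\vz_t),\\
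\E\ip{w_t}{r_t}&\le\ip{\vz_t}{\nabla F(\vy+\eps\vz_t)}\le\big(F(\vy+\eps\vz_t)-F(\vy)\big)/\eps .
\end{align*}
Divided by $T$, the term~\eqref{eq:regret} is at most $7\eps U$. Taking expectations in Lemma~\ref{lem:regret}, we find that the small step gains at least $\eps[(1-5\eps)\,\E F(O_2\mid\vy')-7\eps U]$ in expectation.

By~\eqref{eq:o12}, $F(O_1\mid\vy')+F(O_2\mid\vy')\ge\max\{0,(1-\eps)\OPT-F(\vy')\}$. Let $F_q$ be the expected value of $F$ after $q$ phases, and let $A=\OPT-18\eps U$. Adding the gains gives $F_q-F_{q-1}\ge\eps(A-F_q)$. Thus $A-F_q\le(A-F_{q-1})/(1+\eps)$. The lemma follows from $F_0\ge0$ and $(1+\eps)^{-1/\eps}\le1/e+\eps$. \qed
\end{proof}

A trial ends by rounding $\vy$. For each slot it picks one of the $Q$ chosen items uniformly at random, and it adds a Poisson sample of the part of $\vy$ built by the small steps. It returns the corresponding mix if that is feasible, and $\mathbf 0$ otherwise. A stage of \Guess{} repeats the trial and keeps the result with the largest estimated value.

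\begin{theorem}\label{thm:sub}
Suppose that every $h_v$ is monotone and submodular. For $\eps\in(0,1/2)$ and $\ell\ge1$, \Guess{} returns a $(1-1/e-\eps)$-approximate solution of LIM with probability at least $1-n^{-\ell}$, in expected time
\[
(1/\eps)^{O(\eps^{-5})}\cdot\tO\big(\kappa D(m+n)+L\big).
\]
\end{theorem}

The remaining part of the proof is in Appendix~\ref{app:sub}. For fixed $\eps$, the theorem gives the guarantee of \textsf{IMM-VSN} with a better time bound and with neither of its conditions on the activation functions. When returns do diminish, \Ascent{} is the better choice because of its dependence on $\eps$.

\section{A Matching Lower Bound}\label{sec:lb}

The term $L$ in our bounds is the length of the input lists. We now show that the other term is necessary, including the factor $\kappa$, even for independent and concave activation.

\begin{theorem}\label{thm:lb}
Let $D\ge1$ and $\omega\ge\kappa_0\ge1$ be integers. There is a family of LIM instances with $K=D$, $d=L=20D$, $n,m=\Theta(D\omega)$ and $\kappa\le\kappa_0$, with the following property. Suppose that an algorithm accesses the distributions $\mathcal D_v$ only by sampling, and returns a $1/2$-approximation with probability at least $2/3$ on every instance. Then on some instance it takes $\Omega(\kappa_0Dn)$ samples in expectation.
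\end{theorem}

\begin{proof}
Put $N=20D\omega$ and $\gamma=1/(4\kappa_0D\omega)$. Strategy $j$ seeds its own \emph{source} node with probability $\min\{1,x_j\}$, and no other node can be seeded. There are eight \emph{hubs}, each of which activates $N$ private leaves with certainty. For every strategy and every hub there are $\omega$ \emph{relays}. Each has the source as its only in-neighbor and activates the hub with certainty.

Divide the strategies into $D$ blocks of $20$, and choose one \emph{good} strategy in each block uniformly and independently. The triggering set of a relay of a good strategy contains its source with probability $\gamma$. All other relays have empty triggering sets. Only the choice of good strategies is hidden from the algorithm.

Investing in all good strategies activates each hub with probability at least $1-e^{-1/(4\kappa_0)}\ge7/(32\kappa_0)$. So $\OPT\ge7N/(4\kappa_0)$. A source has spread at most $\OPT$, and every other node has spread at most $N+2\le1.1N$. Hence $\kappa\le\kappa_0$.

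A feasible mix that invests in $Z$ good strategies has spread at most
\[
D+8Z\omega\gamma(N+2)\le\frac N{\kappa_0}\Big(\frac1{20}+\frac{2.2\,Z}{D}\Big).
\]
A $1/2$-approximation therefore needs $Z\ge3D/8$. Counting an infeasible output as $\mathbf 0$, we conclude that the output satisfies $\E Z\ge D/4$.

Let $J$ be the number of samples taken at relays. Call a block \emph{touched} if one of its relays has returned a nonempty sample, or if the relays of one of its strategies have been sampled at least $1/(2\gamma)$ times in total. The expected number of touched blocks is at most $\gamma\,\E J+2\gamma\,\E J$.

Condition on the algorithm's coins and on all its samples. The likelihood factors over the blocks. In an untouched block, the posterior probability that $j$ is good is proportional to $(1-\gamma)^{J_j}\in[1/2,1]$, where $J_j$ counts the samples at the relays of $j$. This probability is thus at most $1/10$. The output uses at most $D$ strategies, and each touched block has only one good strategy. Hence
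\[
D/4\le\E Z\le3\gamma\,\E J+D/10,
\]
which gives $\E J\ge D/(20\gamma)=\kappa_0DN/100$. \qed
\end{proof}

To obtain denser instances, add $N$ new nodes and give every relay $\Delta\le N$ of them as in-neighbors that never enter its triggering set. Then $m=\Theta(N\Delta)$. When each sample is charged its in-degree, the time is $\Omega(\kappa_0D(m+n))$.

With $\kappa_0=1$ the instances satisfy all the assumptions of~\cite{CWY}. The nearly linear bound for classical influence maximization in triggering models~\cite{Zhang} therefore has no analogue for general LIM. The theorem concerns sampling access only. It does not apply when, for instance, the edge probabilities of an independent cascade model are given explicitly.

\section{LIM with Partitioned Budgets}

In the problem LIM-PB of~\cite{CWY}, the strategies are divided into groups $C_1,\dots,C_\lambda$ with positive integer budgets $K_1,\dots,K_\lambda$. A mix is feasible if $\sum_{j\in C_i}x_j\le K_i$ for every $i$. Put $K=\sum_iK_i$, and define $D$, $\OPT$ and $\kappa$ accordingly. The greedy method used in~\cite{CWY} guarantees $1/2-\eps$. Our learner makes no greedy commitments, and so it loses nothing.

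\begin{theorem}\label{thm:pb}
Theorem~\ref{thm:dr} holds for LIM-PB, with the same ratio $1-1/e-\eps$, the same number of oracle calls and the same expected running time.
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg:ascent}, run a separate copy of rule~\eqref{eq:rule} on the tests of each group, with $K'=K_i$. All copies use the same $\pi,\zeta,\eta$, the same sample $X$ and the same decision in line~\ref{line:skip}.

The comparator $u$ of Lemma~\ref{lem:avg} has weight at most $K_i$ on group $i$, so Lemma~\ref{lem:regret} applies to every copy. Summed over the groups, the terms $\pi|c|$ total at most $U$, and so do the terms $K_iT\zeta$. Thus~\eqref{eq:regret} holds for the sum, and the proof of Lemma~\ref{lem:avg} is unchanged.

A candidate now makes $K_i$ draws from the restriction of $\vy_t/K_i$ to $C_i$, for each $i$. It is feasible, and Lemma~\ref{lem:round} applies. The total number of tests is the same as before, and Appendix~\ref{app:dr} completes the proof. \qed
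\end{proof}

\section{Conclusion and Future Work}

For fixed $\eps$, LIM can be approximated within $1-1/e-\eps$ in time $\tO(\kappa D(m+n)+L)$ for all monotone submodular activation functions. The first term is necessary when triggering sets are sampled, and the second is the size of the marketing data. With diminishing returns, the dependence on the accuracy is $\eps^{-2}$ and the budget may be partitioned.

Our lower bound does not address the dependence on $\eps$, and we have not made that dependence polynomial in Theorem~\ref{thm:sub}. We also do not treat partitioned budgets without diminishing returns. Finally, it would be useful to reduce the logarithmic factors and to compare \Ascent{} with \textsf{IMM-VSN} on real networks.

\appendix
\section*{Appendix}

\section{Remaining Part of the Proof of Theorem~\ref{thm:dr}}\label{app:dr}

To \emph{evaluate} a mix $\vx$ with $g(\vx)\le U$, we count the RR sets that contain a seed. By~\eqref{eq:rr} and the Chernoff bound, $\lceil3n\ln(2/p')/(\eps'^2U)\rceil$ sets give an error of at most $\eps'U$ with probability $1-p'$, for any $\eps'\le1$. This uses at most $n$ oracle calls.

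Evaluating $1/\eps$ candidates to full accuracy would cost a factor $\eps^{-3}$. The next lemma avoids this by Levin's work investment strategy; see~\cite{BRY}.

\begin{lemma}\label{lem:select}
Suppose that we can sample feasible candidates whose values lie in $[0,U]$ and have mean $\mu$. With $\tO(1/\eps)$ candidates and $\tO(n/(\eps^2U))$ RR sets we can find, with probability at least $1-2p$, a candidate of value at least $\mu-4\eps U$ and an estimate of its value within $\eps U$.
\end{lemma}

\begin{proof}
Let $I=\lfloor\log_2(1/\eps+2)\rfloor$. For $i=0,\dots,I$, sample $\lceil2^i(I+1)\ln(1/p)\rceil$ candidates, evaluate each within $2^{i-1}\eps U$, and keep the apparent best. Evaluate the $I+1$ winners within $\eps U$ and return the apparent best. Choose $p'$ so that all evaluations are accurate with probability $1-p$. Level $i$ uses $\tO(2^{-i}n/(\eps^2U)+2^i)$ RR sets, which gives the stated total.

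For a random candidate $\bar X$, put $W=\max\{0,\,2+(g(\bar X)-\mu)/(\eps U)\}$. Then $\E W\ge2$, and
\[
W\le1+\sum_{i=0}^I2^i\,\mathbf 1[W\ge2^i].
\]
So $\Pr[W\ge2^i]\ge2^{-i}/(I+1)$ for some $i$. With probability at least $1-p$, that level samples a candidate of value at least $\mu+(2^i-2)\eps U$. Its winner then has value at least $\mu-2\eps U$. The final comparison loses at most $2\eps U$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dr}]
By Lemma~\ref{lem:round}, the mean value of a candidate is at least $\frac1T\sum_tF(\vy_t)$. Lemmas~\ref{lem:avg} and~\ref{lem:select} show that a stage satisfies~\eqref{eq:stage} with $C=20$.

Each strategy has $\tO(1)$ tests, and all resolutions are at least $U/(2D)$. A candidate is generated with $O(d)$ binomial variables. By Lemma~\ref{lem:probe}, for every $U\in[1,n]$ a stage makes $\tO((n+L)/\eps^2)$ oracle calls and takes expected time
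\begin{equation}\label{eq:stagetime}
\tO\big((D(m+n)\sigma^*/U+n+L)/\eps^2\big).
\end{equation}

It remains to search over $U$. Run the stages with $p=n^{-\ell-2}/3$ and with an accuracy $\eps_0=\Theta(\eps)$ such that $1/\eps_0$ is an integer and $\eps_0\le\eps/(20(C+1))$. Start at $U=n$. Return the result of the first stage with $\hat g\ge U/4$, and otherwise halve $U$. If $U$ drops below $1$, return $\mathbf 0$. With probability at least $1-n^{-\ell}$, every stage that is run with $U\ge\OPT$ satisfies~\eqref{eq:stage}. Assume this event.

If such a stage does not stop, then $\alpha\,\OPT<U/4+(C+1)\eps_0U\le0.3\,U$. So $\OPT\le U/2$, and the invariant $U\ge\OPT\ge1$ is kept. The search therefore stops at some $U\ge\OPT$. At that point $\OPT\ge\hat g-\eps_0U\ge U/5$, and hence
\[
g(\vx)\ge(\alpha-5C\eps_0)\OPT\ge(\alpha-\eps)\OPT .
\]

Summing~\eqref{eq:stagetime} over the values $U\ge\OPT$ gives the claimed time. A stage with $U<\OPT$ is reached with probability at most $1/n$, and its expected cost is at most $n$ times the claimed bound. There are $O(\log n)$ stages in all. \qed
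\end{proof}

\section{Remaining Part of the Proof of Theorem~\ref{thm:sub}}\label{app:sub}

Let $U\ge\OPT$ and consider an ideal trial. Each slot contributes a probability vector to $\vy$. By Lemmas~\ref{lem:round} and~\ref{lem:ideal}, the rounded item vector $\bar Y$ satisfies $\E f(\bar Y)\ge\alpha\,\OPT-19\eps U$.

We next bound the loss from infeasibility. The items picked for the slots cost at most $K-P^*\le K-P$ in total, so there is no loss if $P=0$. Otherwise let $W$ be the cost of the Poisson part. The mix is feasible whenever $W\le P$. Given $\vy$, we have $\E W\le(1-\eps)P$. Every small item costs at most $2\eps^3P$, so $\mathrm{Var}\,W\le2\eps^3P^2$.

Put $\chi=(W-\E W)/P$ and suppose that $W>P$. Then $\chi\ge\eps$. The Poisson part can be split into at most $2W/P+1$ sets of cost at most $P$. By subadditivity,
\[
f(\bar Y)\le(2W/P+2)U\le4(1+\chi)U\le8\chi^2U/\eps^2 .
\]
Since $\E\chi^2\le2\eps^3$, the expected loss is at most $16\eps U$.

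The output of an ideal trial thus has mean value at least $\alpha\,\OPT-35\eps U$, and its value lies in $[0,U]$. So the value is at least $\alpha\,\OPT-36\eps U$ with probability at least $\eps$. For a trial with right guesses and uncorrected estimates, this probability is at least $\eps/2$.

A trial makes one guess of $P$ and exactly $Q^5$ guesses of $\theta$. Each guess is right with a probability that does not depend on the history. Conditioning on all guesses being right therefore gives exactly the trial in which the right guesses are supplied. That event has probability $\eps^{O(\eps^{-5})}/\log(2K)$.

A stage runs $(1/\eps)^{O(\eps^{-5})}\log(2K)\ln(1/p)$ independent trials, evaluates each result within $\eps U$, and returns the apparent best. It satisfies~\eqref{eq:stage} with $C=38$.

Whatever its guesses, a trial calls \Probe{} $\tO(\eps^{-O(1)})$ times, with $\tO(1/\eps)$ tests per strategy and resolutions at least $U/(2D)$. Its item vectors have support $\tO(d/\eps+\eps^{-5})$. So the expected time of a stage is~\eqref{eq:stagetime} multiplied by $(1/\eps)^{O(\eps^{-5})}$. The search over $U$ in Appendix~\ref{app:dr} now proves the theorem. \qed

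\section{Proof of Corollary~\ref{cor}}\label{app:cor}

We may assume $\eps\le1/2$, and we obtain the ratio $\alpha-2\eps$. The hypothesis gives $\kappa=1$. If $\eps K<\rho$, then $D\le\rho/\eps$ and Theorem~\ref{thm:dr} suffices. If $K\ge\rho n$, we seed every node. In the remaining case, $\OPT\ge K/(2\rho)$.

Following~\cite{Zhang}, draw $k_0=\lfloor\eps K/\rho\rfloor$ nodes independently, with probabilities proportional to one plus their in-degrees. Let $\vx^0$ be the sum of the vectors $\rho\ve_{j(v)}$ over the draws. Run \Ascent{} on the functions $h_v(\vx^0+\cdot)$ with budget $K-k_0\rho\ge(1-\eps)K$, and add $\vx^0$ to its output. By diminishing returns, the new optimum lies between $(1-\eps)\OPT$ and $\OPT$. It is also at least $1$.

Every reverse search, in \Probe{} or in an evaluation, can stop before it expands a drawn node. Fix the order of a complete search. Let $t_i$ be the total cost of its first $i$ nodes divided by $m+n$, and let $t_*$ be the last of these values. Over the draws, the expected cost of the stopped search is at most
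\[
(m+n)\sum_i(t_i-t_{i-1})(1-t_i)^{k_0}\le\frac{m+n}{k_0+1}\big(1-(1-t_*)^{k_0+1}\big),
\]
as in~\cite[Lemma 4.1]{Zhang}. The last factor is the probability that $k_0+1$ draws meet the RR set. These many nodes can be bought within the budget, so its mean is at most $\OPT/n$.

One search therefore has expected cost $O(1+\rho(m+n)\OPT/(\eps Kn))$. The stages with $U\ge(1-\eps)\OPT$ make $\tO(Kn/(\eps^2\OPT))$ searches, at a total expected cost of $\tO(\rho(m+n)/\eps^3)$. Given $\vx^0$, later stages are reached with probability at most $1/n$, and they are accounted for as in Appendix~\ref{app:dr}. All other work takes $\tO((n+L)/\eps^2)$ time. \qed

\end{document}
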